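# ON THE CONTRACTION OF GROUP BIAS: EXACT RANGES AND RATES FOR MEAN AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Message passing changes how far apart two sensitive groups lie in representation space, and therefore how fairly links are predicted. Li et al. (2021) bounded this discrepancy after one mean aggregation by a contracted term plus an additive error, and later bounds keep a similar form. We replace these estimates with exact answers. For one aggregation, we find the full range of the discrepancy on every graph. For deep nonlinear networks on any undirected graph, we prove that the worst-case discrepancy at depth $L$ is $\Theta(\theta^L)$ for generic features. The coefficient $\theta$ is an eigenvalue modulus, selected by the equitable partitions whose cells contain equal shares of both groups. The upper bound has no additive error and covers all 1-Lipschitz layers, and plain ReLU networks attain the lower bound. We also determine the rate for dyadic fairness, for non-generic features, and for arbitrary row-stochastic weights.

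## 1 INTRODUCTION

Graph neural networks (GNNs) recommend friends, articles and products by repeatedly averaging features over neighborhoods. When the connections reflect a sensitive attribute, it matters whether this averaging removes the difference between groups or carries it into the predictions.

Li et al. (2021) studied this question through dyadic fairness, which asks that pairs within a group and pairs across groups be scored alike. Their Theorem 4.1 bounds the distance between the two group means after one aggregation. It leaves three questions open. Its upper and lower bounds do not meet. Its additive error hides the behavior at large depth. It also does not pass through an activation, since a Lipschitz map can separate two distributions that have the same mean.

In this work we address all three. We first compute the exact range of the one-step discrepancy, which sharpens the upper bound of Li et al. and corrects their lower bound. Our main theorem then identifies the true contraction coefficient of deep nonlinear networks, with upper and lower bounds that agree up to a factor independent of the depth. One consequence is that, when the group sizes are coprime, this coefficient does not depend on which vertices belong to which group. Finally, we treat the asymmetric weights produced by methods such as FairAdj, for which eigenvalues no longer give the answer.

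## 2 RELATED WORK

**Bias Bounds for Message Passing.** The closest work is Li et al. (2021), whose theorem is restated in Eq. (1). Subramonian et al. (2022) study the same kind of discrepancy under feature imputation. Kose & Shen (2023) give a layerwise upper bound for nonlinear attention networks, with additive terms in the maximal deviations. Kariotakis & Konar (2026) tighten the prediction-level bound using within-group covariances, and cover several groups and sigmoid link scores. These last two bounds retain an additive term for the spread within groups, and neither determines the rate in the depth.

**Oversmoothing.** Oono & Suzuki (2020) and Cai & Wang (2020) bound the collapse of all representations by powers of the second largest eigenvalue modulus $\lambda_2$. Chen et al. (2025) show that $\lambda_2$ is the exact rate for linear networks with random weights. Our coefficient satisfies $\theta\le\lambda_2$ and can be far smaller. When $\theta=\lambda_2$, our upper bound is essentially an oversmoothing bound, and the new content is the matching lower bound on the group discrepancy.

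**Sources of Our Techniques.** Contraction towards an invariant subspace, including that of an equitable partition, is standard in synchronization theory (Pham & Slotine, 2007; Schaub et al., 2016). So are Laplacian energies as sufficient conditions (Wu, 1998). Kharitenko & Scherer (2022) prove the exactness of a stability test by allowing vector-valued nonlinearities, which is close in spirit to our Theorem 5.1. Lemma A.1 is a version of the known simulation of color refinement by GNNs (Morris et al., 2019). Proposition 5.1 applies the performance estimation method (Ryu et al., 2020).

## 3 PRELIMINARIES

Consider a graph on $N$ vertices with a nonnegative adjacency matrix $A$ and positive weighted degrees, and let $P=D^{-1}A$ be its mean aggregation matrix. The graph is *undirected* if $A$ is symmetric. The vertices form two nonempty groups $S_0,S_1$ of sizes $n_0,n_1$. For a matrix $H$ with rows $h_v$, the distance between the group means is

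$$\Delta(H):=\|w^\top H\|_2,\qquad w:=\mathbf 1_{S_0}/n_0-\mathbf 1_{S_1}/n_1 .$$

The features $X\in\mathbb R^{N\times M}$ have group means $\mu_0,\mu_1$ and satisfy $\|x_v-\mu_s\|_\infty\le\sigma$ for $v\in S_s$. Put $\delta=\mu_0-\mu_1$. For undirected graphs, Li et al. (2021) state that

$$\max\{\alpha_{\min}\|\delta\|_\infty-2\sigma,0\}\le\Delta(PX)\le\alpha_{\max}\|\delta\|_2+2\sqrt M\sigma. \tag{1}$$

Here $\alpha_{\min}$ and $\alpha_{\max}$ are the smaller and the larger of $|a_1|$ and $|a_2|$, where

$$a_1=1-\frac{m_w}{D_{\max}}\Big(\frac1{n_0}+\frac1{n_1}\Big),\qquad a_2=1-\frac{|\widetilde S_0|}{n_0}-\frac{|\widetilde S_1|}{n_1}.$$

The quantity $m_w$ is the total weight of edges between the groups, $D_{\max}$ is the largest weighted degree, and $\widetilde S_s$ consists of the vertices of $S_s$ with a neighbor in the other group.

A *network* of depth $L$ computes $H_0=X$ and $H_l=f_l(PH_{l-1})$. Each $f_l$ is a 1-Lipschitz map between Euclidean spaces of any finite dimensions, applied to every row. A *ReLU network* has $H_l=\operatorname{ReLU}(PH_{l-1}W_l)$ with $\|W_l\|_2\le1$. We study

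$$\Gamma_L(X):=\sup\{\Delta(H_L):\text{networks of depth }L\}.$$

By rescaling, allowing other Lipschitz constants multiplies $\Gamma_L$ by their product.

We call $X$ *generic* if $PX$ has no zero row, and rows $u,v$ of $PX$ are linearly independent whenever rows $u,v$ of $P$ differ. For $M\ge2$, almost every $X$ is generic. Indeed, distinct probability vectors are linearly independent, so the relevant $2\times2$ minors are nonzero polynomials in $X$.

For an undirected graph, let $\pi$ be the probability vector proportional to the degrees, and let $\|H\|_\pi^2=\sum_v\pi_v\|h_v\|_2^2$. Then $P$ is self-adjoint for the $\pi$-weighted inner product, with eigenvalues in $[-1,1]$. Orthogonality refers to this inner product unless stated otherwise.

**Definition 3.1.** For a partition $\mathcal C$ of the vertices, let $F(\mathcal C)\subseteq\mathbb R^N$ be the space of vectors that are constant on each cell. The partition is *equitable* if $PF(\mathcal C)\subseteq F(\mathcal C)$. It is *balanced* if $w^\top F(\mathcal C)=0$, that is, if each cell contains the same fraction of $S_0$ as of $S_1$. For an undirected graph, let $\lambda(\mathcal C)$ be the operator norm of $P$ on $F(\mathcal C)^\perp$, taken as zero if that space is trivial. Define

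$$\theta:=\min\{\lambda(\mathcal C):\mathcal C\text{ is equitable and balanced}\}. \tag{2}$$

The partition with one cell is always admissible, and its value is $\lambda_2$. Hence $\theta\le\lambda_2\le1$. For an admissible partition, $F(\mathcal C)^\perp$ is nonzero and $P$-invariant, so $\theta$ is the modulus of an eigenvalue of $P$.

## 4 HOW FAST AGGREGATION REMOVES BIAS

We begin with one aggregation, continue with deep nonlinear networks, and then pass to link scores. All proofs for Sections 4 and 5 are in Appendix A.

Let $q=P^\top w$, let $\bar q_s$ be a median of $(q_v)_{v\in S_s}$, and put

$$\alpha:=\sum_{v\in S_0}q_v,\qquad \kappa:=\sum_{s\in\{0,1\}}\sum_{v\in S_s}|q_v-\bar q_s|.$$

**Proposition 4.1.** Fix a row-stochastic $P$, the means $\mu_0,\mu_1$, and $\sigma$. As $X$ ranges over all features with these means and deviation at most $\sigma$, the vector $w^\top PX$ ranges over exactly the cube $\alpha\delta+[-\kappa\sigma,\kappa\sigma]^M$. Hence

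$$\Big(\sum_{i=1}^M\big(|\alpha\delta_i|-\kappa\sigma\big)_+^2\Big)^{1/2}\le\Delta(PX)\le\Big(\sum_{i=1}^M\big(|\alpha\delta_i|+\kappa\sigma\big)^2\Big)^{1/2}, \tag{3}$$

and every value in this interval is attained. Moreover $\kappa\le2$, and $a_2\le\alpha\le a_1$ on undirected graphs.

**Remark 1.** The upper end of Eq. (3) is at most $|\alpha|\|\delta\|_2+\kappa\sqrt M\sigma$, so it implies the upper bound in Eq. (1). The lower end implies the lower bound in Eq. (1) when $a_1a_2\ge0$. Without this sign condition that lower bound can fail, as Section 6 shows. Applying the proposition to $P^L$ gives the exact range for $L$ linear aggregations.

With activations between the aggregations, the coefficient is $\theta$. Let $\chi=(\sum_v w_v^2/\pi_v)^{1/2}$, which equals $2$ for a regular graph with equal groups.

**Theorem 4.1.** For every undirected graph and every division into two groups, the following hold.

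(a) For all features $X$ and all $L\ge1$,

$$\Gamma_L(X)\le\chi\,\theta^L\Big(\tfrac12\|\delta\|_2+\sqrt M\sigma\Big). \tag{4}$$

(b) For every generic $X$ there is $c>0$ such that, for every $L\ge N+3$, some ReLU network of depth $L$ and width at most $N$ has $\Delta(H_L)\ge c\,\theta^L$.

Thus $\Gamma_L(X)=\Theta(\theta^L)$ for generic $X$, and the same holds for the supremum over ReLU networks alone.

**Remark 2.** In Eq. (4), the deviation $\sigma$ contracts together with the initial gap. By part (b), there is no graph on which a smaller coefficient is valid. The network in (b) carries slowly decaying eigenvectors through most of its layers, and uses a fixed number of final layers to turn them into a difference of means. Appendix B gives the exact rate for every $X$, generic or not.

For a link score $g$, let $\Delta_{\mathrm{DP}}$ be the absolute difference between the mean of $g(h_u,h_v)$ over ordered pairs in the same group and its mean over ordered pairs in different groups. As in Li et al. (2021), pairs with $u=v$ are included.

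**Corollary 4.1.** Let the graph be undirected.

(a) If $g$ is $\Lambda$-Lipschitz in each argument on the convex hull of the output rows, then $\Delta_{\mathrm{DP}}$ is at most $3\Lambda$ times the right side of Eq. (4).

(b) Let $g$ be the dot product, let $X$ be generic, and fix $Q>0$. Over networks of depth $L$ whose output rows have norm at most $Q$, the supremum of $\Delta_{\mathrm{DP}}$ is $\Theta(\theta^{2L})$ if $n_0=n_1$, and $\Theta(\theta^L)$ otherwise.

Part (a) covers the sigmoid of the dot product, with $\Lambda=Q/4$. Unlike bounds through the within-group covariance, it can tend to zero while the vertices of each group remain spread out.

## 5 EVALUATING LEARNED GRAPH CONNECTIONS

To compare choices of edge weights, we need to compute their coefficients. Eq. (2) does not require a search over partitions. For a subspace $U\subseteq\mathbb R^N$, let $\operatorname{alg}(U)=F(\mathcal C)$, where two vertices share a cell of $\mathcal C$ exactly when every vector of $U$ agrees on them. Define the refinement step

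$$T(U):=\operatorname{alg}(PU).$$

The map $T$ preserves inclusions. For an undirected graph, let $E_t$ be the span of the eigenvectors of $P$ whose eigenvalues have modulus at least $t$.

---

**Algorithm 1:** Computing $\theta$

**Input:** an undirected graph, its groups, and an exact eigendecomposition of $P$

1. List the distinct positive eigenvalue moduli $t$ in decreasing order.
2. For each $t$, compute $F_t=T^N(E_t)$.

**Output:** the first $t$ with $w^\top F_t\ne0$, or $0$ if there is none

---

The algorithm uses polynomially many arithmetic operations and comparisons. Its correctness is Lemma A.3.

If $n_0$ and $n_1$ are coprime, a nonempty cell with equal fractions of both groups must contain every vertex. Then $\theta=\lambda_2$ for all symmetric weights. In this case no symmetric reweighting makes the worst-case bias decay faster than the oversmoothing rate.

FairAdj (Li et al., 2021) optimizes over row-stochastic matrices, which need not come from an undirected graph. For such a matrix, call $Y\in\mathbb R^{N\times d}$, with any $d$, *$t$-persistent* if

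$$\|(PY)_u-(PY)_v\|_2\ge t\,\|y_u-y_v\|_2\quad\text{for all }u,v.$$

Let $\bar\theta$ be the supremum of the $t\ge0$ for which some $t$-persistent $Y$ has $\Delta(Y)>0$. Averaging does not increase the diameter of the rows, so $\bar\theta\le1$.

**Theorem 5.1.** Let $P$ be any row-stochastic matrix.

(a) For every $t>\bar\theta$ there are $c_{uv}\ge0$ such that $\mathcal E(H)=\sum_{u<v}c_{uv}\|h_u-h_v\|_2^2$ satisfies

$$\Delta(H)^2\le\mathcal E(H)\quad\text{and}\quad\mathcal E(PH)\le t^2\mathcal E(H)\qquad\text{for all }H. \tag{5}$$

Any such weights give $\Gamma_L(X)\le t^L\sqrt{\mathcal E(X)}$ for all $X$ and $L$.

(b) For every generic $X$, $\ \lim_{L\to\infty}\Gamma_L(X)^{1/L}=\bar\theta$.

**Remark 3.** Comparing Theorems 4.1 and 5.1 shows that $\bar\theta=\theta$ on undirected graphs. For fixed $t$, Eq. (5) is a semidefinite feasibility problem in the $c_{uv}$. It is feasible for $t>\bar\theta$ by (a), and infeasible for $t<\bar\theta$ by (b).

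For shallow networks the value matters more than the rate, and it too has an exact description.

**Proposition 5.1.** For every row-stochastic $P$, every $X$ and every $L$, the number $\Gamma_L(X)^2$ is the supremum of $w^\top G_Lw$ over positive semidefinite $N\times N$ matrices $G_1,\dots,G_L$ satisfying

$$(e_u-e_v)^\top\big(PG_{l-1}P^\top-G_l\big)(e_u-e_v)\ge0\qquad\text{for all }u,v\text{ and }1\le l\le L,$$

where $G_0=XX^\top$ and the $e_u$ are the standard basis vectors.

## 6 EXAMPLES

**The Lower Bound in Eq. (1).** Take a path on four vertices with self-loops and unit weights. Let $S_0$ be its two ends, and let $X=\mathbf 1_{S_0}$, so that $\delta=1$ and $\sigma=0$. Here $m_w=2$ and $D_{\max}=3$, so $a_1=1/3$ and $a_2=-1$. Eq. (1) would give $\Delta(PX)\ge1/3$. The true value is $1/2-1/3=1/6$, as Eq. (3) predicts.

**Fairness Faster Than Oversmoothing.** Let $A'$ be the adjacency matrix of any undirected graph, let $0<b<1$, and set

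$$A=A'\otimes\begin{pmatrix}1-b&b\\ b&1-b\end{pmatrix}.$$

The groups are the two copies of the vertex set. Pairing each vertex with its copy gives a balanced equitable partition with $\lambda(\mathcal C)=|1-2b|$. The vector $\mathbf 1_{S_0}-\mathbf 1_{S_1}$ has eigenvalue $1-2b$ and unequal group means. Hence $\theta=|1-2b|$ for every $A'$, although $\lambda_2$ can be arbitrarily close to $1$.

**Perfect Linear Fairness With Slow Nonlinear Decay.** Take a cycle with self-loops and unit weights on $N=3m\ge6$ vertices, and put every third vertex in $S_0$. Then $P^\top w=0$, so aggregation equalizes the means of all features. However, the eigenvectors $\cos(2\pi v/N)$ and $\sin(2\pi v/N)$ together separate all vertices. Algorithm 1 therefore gives $\theta=(1+2\cos(2\pi/N))/3=1-O(N^{-2})$. The final activation recovers a bias that the means of aggregated features do not show.

**Asymmetric Weights.** Let $P$ have rows $(\frac12,0,\frac12)$, $(\frac13,\frac13,\frac13)$ and $(\frac16,\frac23,\frac16)$, and let $S_0=\{1,3\}$. Every entry of $P^2$ is $\frac13$, so the eigenvalues of $P$ are $1,0,0$. Yet $y=(1,0,1)^\top$ has $Py=(1,\frac23,\frac13)^\top$ and is $\frac13$-persistent. Thus $\bar\theta\ge\frac13$.

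## 7 CONCLUSION

We determined the exact range of the group discrepancy after mean aggregation, and its exact decay rate in deep nonlinear networks. The results concern the worst case over networks, and a trained network may be fairer. The constant in Theorem 4.1(b) depends on the graph and the features. For asymmetric weights we determine the exponential rate over general Lipschitz layers, and leave open the rate over ReLU networks alone.

## A PROOF

We write $\operatorname{col}H$ for the column space of $H$. We use Kirszbraun's theorem (1934): a 1-Lipschitz map from a subset of one Euclidean space into another extends to a 1-Lipschitz map on the whole space.

### A.1 ONE AGGREGATION

*Proof of Proposition 4.1.* Write $x_v=\mu_s+\xi_v$ for $v\in S_s$. Since $q^\top\mathbf 1=w^\top\mathbf 1=0$,

$$\sum_v q_vx_v=\alpha\delta+\sum_vq_v\xi_v .$$

Fix a coordinate $i$ and a group $S_s$. The only constraints are $\sum_{v\in S_s}\xi_{vi}=0$ and $|\xi_{vi}|\le\sigma$. Therefore

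$$\sum_{v\in S_s}q_v\xi_{vi}=\sum_{v\in S_s}(q_v-\bar q_s)\xi_{vi}\le\sigma\sum_{v\in S_s}|q_v-\bar q_s|.$$

For equality, assign $\sigma$ to the $\lfloor n_s/2\rfloor$ vertices with the largest $q_v$, assign $-\sigma$ to the $\lfloor n_s/2\rfloor$ with the smallest, and assign $0$ to any remaining vertex. Scaling this choice by numbers in $[-1,1]$ gives the whole symmetric interval. Different groups and coordinates can be chosen independently, which gives the cube. The ends of Eq. (3) are the smallest and largest norms on this connected set.

Next, a median minimizes the sum of absolute deviations, so $\kappa\le\|q\|_1\le\|w\|_1=2$. Finally, $\alpha=w^\top P\mathbf 1_{S_0}=1-b_0-b_1$, where $b_s=n_s^{-1}\sum_{v\in S_s}\sum_{u\notin S_s}P_{vu}$. On an undirected graph, $m_w/(D_{\max}n_s)\le b_s\le|\widetilde S_s|/n_s$. This gives $a_2\le\alpha\le a_1$. ∎

### A.2 THE UPPER BOUND

*Proof of Theorem 4.1(a).* Let $\mathcal C$ attain Eq. (2), and let $\Pi$ be the orthogonal projection onto $F(\mathcal C)$. Then $r(H):=\|H-\Pi H\|_\pi$ is the distance from $H$ to the matrices that are constant on cells.

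If $f$ is 1-Lipschitz, then $f(\Pi H)$ is constant on cells, so

$$r(f(H))\le\|f(H)-f(\Pi H)\|_\pi\le r(H).$$

Since $\mathcal C$ is equitable, $P\Pi H$ is constant on cells, so

$$r(PH)\le\|P(H-\Pi H)\|_\pi\le\theta\,r(H).$$

Hence $r(H_L)\le\theta^Lr(X)$. Since $\mathcal C$ is balanced, $w^\top\Pi H=0$, and Cauchy–Schwarz gives

$$\Delta(H)\le\sum_v|w_v|\,\|h_v-(\Pi H)_v\|_2\le\chi\,r(H). \tag{6}$$

Every row of $X$ is within $\frac12\|\delta\|_2+\sqrt M\sigma$ of $(\mu_0+\mu_1)/2$. This number therefore bounds $r(X)$. ∎

### A.3 THE LOWER BOUND

**Lemma A.1.** Suppose that $Z$ has $N$ nonzero rows, and that any two unequal rows are linearly independent. Then some $W$ with $\|W\|_2\le1$ and at most $N$ columns satisfies $\operatorname{col}\operatorname{ReLU}(ZW)=\operatorname{alg}(\operatorname{col}Z)$. The hypothesis holds whenever $\mathbf 1\in\operatorname{col}Z$.

*Proof.* Let $z_1,\dots,z_m$ be the distinct rows, and put $\psi_i(a)=\max\{z_i^\top a,0\}$. The hyperplanes $\{a:z_i^\top a=0\}$ are distinct, so each contains a point lying on none of the others. At that point, $\psi_i$ is the only one of these functions that is not differentiable. Hence the $\psi_i$ are linearly independent, and the vectors $(\psi_1(a),\dots,\psi_m(a))$ span $\mathbb R^m$. Choose $m$ values of $a$ that give a basis, use them as the columns of $W$, and scale $W$ by a small positive number.

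If $Za=\mathbf 1$ for some $a$, then no row is zero, and $z_u=\gamma z_v$ forces $\gamma=1$. ∎

**Lemma A.2.** Let the graph be undirected, let $0<t\le1$, and let $U\subseteq E_t$ be a $P^2$-invariant subspace containing $\mathbf 1$. Suppose that a ReLU network of depth $l_0$ has $U\subseteq\operatorname{col}H_{l_0}$, and that $w^\top T^k(U)\ne0$ for some $k\ge1$. Then there is $c>0$ such that, for every even $s\ge2$, adding $s+k$ suitable ReLU layers of width at most $N$ gives $\Delta(H_{l_0+s+k})\ge ct^s$.

*Proof.* Choose a basis $\mathbf 1,\varphi_1,\dots,\varphi_m$ of $U$ with $P^2\varphi_i=\nu_i^2\varphi_i$, $\nu_i\ge t$ and $\|\varphi_i\|_\infty\le1$. Let $\Phi_0$ have this basis as its columns. Since $P\mathbf 1=\mathbf 1$, repeated use of Lemma A.1 gives $W_1',\dots,W_k'$ of norm at most one such that

$$\Phi_j:=\operatorname{ReLU}(P\Phi_{j-1}W'_j)\quad\text{satisfies}\quad\operatorname{col}\Phi_j=T^j(U).$$

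In particular, $\Delta(\Phi_k)>0$. None of these matrices depends on $s$.

Choose $B$ with $H_{l_0}B=[\mathbf 1,\mathbf 1+\varphi_1,\dots,\mathbf 1+\varphi_m]$. This matrix is nonnegative, and remains so under $P$. Add one layer with weight $B/\|B\|_2$ and then $s-1$ layers with weight $I$. ReLU acts as the identity in these layers. Since $s$ is even,

$$H_{l_0+s}=\|B\|_2^{-1}\,[\mathbf 1,\ \mathbf 1+\nu_1^s\varphi_1,\ \dots,\ \mathbf 1+\nu_m^s\varphi_m].$$

Let $C$ be the matrix that subtracts the first column from each of the others, and put

$$C_s=\|C\|_2^{-1}\,C\operatorname{diag}\big(t^s,(t/\nu_1)^s,\dots,(t/\nu_m)^s\big).$$

Then $\|C_s\|_2\le1$ and $H_{l_0+s}C_s=t^s\Phi_0/(\|B\|_2\|C\|_2)$. Add $k$ layers with weights $C_sW_1',W_2',\dots,W_k'$. By positive homogeneity of ReLU, the output is $t^s\Phi_k/(\|B\|_2\|C\|_2)$. ∎

**Lemma A.3.** For an undirected graph and $0<t\le1$, the space $F_t=T^N(E_t)$ satisfies $T(F_t)=F_t$. Moreover, $w^\top F_t\ne0$ if and only if $t\le\theta$.

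*Proof.* Since $PE_t=E_t$, we have $E_t\subseteq T(E_t)$. The spaces $T^k(E_t)$ therefore increase, and they stabilize within $N$ steps. Thus $PF_t\subseteq T(F_t)=F_t$, and $F_t=F(\mathcal C_t)$ for an equitable partition $\mathcal C_t$. As $F_t^\perp\subseteq E_t^\perp$, we have $\lambda(\mathcal C_t)<t$. If $t\le\theta$, Eq. (2) shows that $\mathcal C_t$ is not balanced.

If $t>\theta$, let $\mathcal C$ attain Eq. (2). The space $F(\mathcal C)^\perp$ is spanned by eigenvectors with eigenvalue modulus less than $t$, so $E_t\subseteq F(\mathcal C)$. Since $T(F(\mathcal C))\subseteq F(\mathcal C)$, we obtain $F_t\subseteq F(\mathcal C)$. Hence $w^\top F_t=0$. ∎

*Proof of Theorem 4.1(b).* Assume $\theta>0$, since otherwise there is nothing to prove. By genericity, Lemma A.1 applies to $PX$, and two rows of $PX$ agree exactly when the corresponding rows of $P$ agree. One ReLU layer therefore achieves

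$$\operatorname{col}H_1=\operatorname{alg}(\operatorname{col}P)\supseteq\operatorname{col}P\supseteq E_\theta .$$

By Lemma A.3, $w^\top T^k(E_\theta)\ne0$ for both $k=N$ and $k=N+1$. Apply Lemma A.2 for these two values, with $U=E_\theta$, $t=\theta$ and $l_0=1$, and take the smaller constant. Every $L\ge N+3$ equals $1+s+k$ for one such $k$ and an even $s\ge2$. Finally, $\theta^s\ge\theta^L$. ∎

### A.4 LINK SCORES

*Proof of Corollary 4.1.* Let $p=n_0^2/(n_0^2+n_1^2)$.

(a) Let $K=\Pi H_L$, with $\Pi$ as in Section A.2. The rows $k_v$ are convex combinations of output rows. Since the partition is balanced, they have the same empirical distribution on both groups, so $K$ has zero dyadic gap.

Let $\epsilon_s$ be the mean of $\|h_v-k_v\|_2$ over $S_s$. Replacing $K$ by $H_L$ changes the mean score within groups by at most $2\Lambda(p\epsilon_0+(1-p)\epsilon_1)$. It changes the mean score across groups by at most $\Lambda(\epsilon_0+\epsilon_1)$. The sum $\epsilon_0+\epsilon_1$ is the middle term of Eq. (6), which gives the claim.

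(b) If the output has group means $m_0,m_1$, expanding the dot products gives

$$\Delta_{\mathrm{DP}}=\big|(m_0-m_1)^\top(pm_0-(1-p)m_1)\big|.$$

This is at most $Q\Delta(H_L)$, and it equals $\Delta(H_L)^2/2$ when $n_0=n_1$. Theorem 4.1(a) gives both upper bounds.

For the lower bounds, assume $\theta>0$ and take the network of Theorem 4.1(b). The diameter of its output rows is at most the diameter $d>0$ of the rows of $X$. Compose its last layer with $h\mapsto\tau(h-m_1)+z$, where $\tau=\min\{1,Q/(2d)\}$ and $\|z\|_2=Q/2$. The new rows have norm at most $Q$. Taking $z$ parallel to $m_0-m_1$, with the appropriate sign, gives

$$\Delta_{\mathrm{DP}}=p\tau^2\Delta(H_L)^2+\tfrac12|2p-1|\,\tau Q\,\Delta(H_L).$$

Both lower bounds follow from $\Delta(H_L)\ge c\theta^L$. ∎

### A.5 ARBITRARY ROW-STOCHASTIC WEIGHTS

*Proof of Theorem 5.1.* Write $\partial_{uv}Y=y_u-y_v$.

(a) For $\gamma>0$, put two vertices in the same cell of $\mathcal D_\gamma$ if every $\gamma$-persistent matrix agrees on them. Concatenating columns preserves persistence. Hence a single $\gamma$-persistent matrix has equal rows exactly on the cells of $\mathcal D_\gamma$.

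These partitions become coarser as $\gamma$ grows, so they change at most $N-1$ times. Choose $\bar\theta<a<b<t$ with $\mathcal D_a=\mathcal D_b=:\mathcal D$. Write $u\sim v$ for vertices in the same cell, let $F=F(\mathcal D)$, and fix a $b$-persistent $Y$ with $y_u=y_v$ exactly when $u\sim v$.

*Step 1: an extension property.* Let $a\le\gamma<b$, and suppose that $\|\partial_{uv}PZ\|_2\ge\gamma\|\partial_{uv}Z\|_2$ whenever $u\sim v$. Then $[Y,\varepsilon Z]$ is $\gamma$-persistent for small $\varepsilon>0$. Indeed, for $u\sim v$ both blocks satisfy the required inequality. For each of the finitely many other pairs, the squared inequality for $Y$ has slack at least $(b^2-\gamma^2)\|\partial_{uv}Y\|_2^2>0$.

*Step 2: $\mathcal D$ is balanced and equitable.* Let $Z$ be the indicator matrix of the cells, and fix $\gamma\in(a,b)$. By Step 1, $Y'=[Y,\varepsilon Z]$ is $\gamma$-persistent. Since $\gamma>\bar\theta$, we have $w^\top Y'=0$. Thus $\mathcal D$ is balanced.

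Choose $\eta>0$ with $a^2(\gamma^{-2}+\eta^2)\le1$, and let $Y''=[Y',\eta PY']$. For all $u,v$,

$$a^2\|\partial_{uv}Y''\|_2^2\le a^2(\gamma^{-2}+\eta^2)\|\partial_{uv}PY'\|_2^2\le\|\partial_{uv}PY''\|_2^2 .$$

So $Y''$ is $a$-persistent, and is therefore constant on cells. Its block $\eta\varepsilon PZ$ shows that $PF\subseteq F$.

*Step 3: construction of the energy.* For $u\sim v$, define the quadratic form

$$B_{uv}(y)=a^2(\partial_{uv}y)^2-(\partial_{uv}Py)^2,\qquad y\in\mathbb R^N.$$

By Step 2, adding a vector of $F$ to $y$ changes neither $B_{uv}(y)$ nor $w^\top y$. Let $U$ be the Euclidean orthogonal complement of $F$. It is nonzero because it contains $w$.

We claim that some nonnegative combination of the $B_{uv}$ is positive definite on $U$. If not, separate the convex cone that they generate from the open cone of positive definite forms on $U$. This gives a nonzero positive semidefinite $G$ on $U$ with $\langle B_{uv},G\rangle\le0$ for all $u\sim v$. Write $G=ZZ^\top$, where $Z\neq0$ has columns in $U$. Then $Z$ satisfies the hypothesis of Step 1 with $\gamma=a$. So $[Y,\varepsilon Z]$ is $a$-persistent, and the columns of $Z$ lie in $F\cap U=\{0\}$. This is a contradiction.

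Let $c_{uv}$ be the coefficients of such a combination, with $c_{uv}=0$ between different cells. Then $\mathcal E(Py)\le a^2\mathcal E(y)$ for all $y$, and $\mathcal E$ is positive definite on $U$. After multiplying the coefficients by a large constant, $(w^\top y)^2\le\mathcal E(y)$ holds on $U$, and hence on $\mathbb R^N$. Summing over columns gives Eq. (5).

Since the coefficients are nonnegative, a 1-Lipschitz map of the rows cannot increase $\mathcal E$. Therefore $\Delta(H_L)^2\le\mathcal E(H_L)\le t^{2L}\mathcal E(X)$.

(b) Part (a) gives $\limsup\Gamma_L(X)^{1/L}\le\bar\theta$. For the reverse inequality, let $0<t<\bar\theta$, and take a $t$-persistent $Y$ with $\Delta(Y)>0$.

If $(PX)_u=(PX)_v$, then rows $u,v$ of $P$ agree by genericity, and persistence gives $y_u=y_v$. Hence $(PX)_v\mapsto\varepsilon t\,y_v$ is well defined, and it is 1-Lipschitz for small $\varepsilon>0$. By persistence, each map $\varepsilon t^l(PY)_v\mapsto\varepsilon t^{l+1}y_v$ is also well defined and 1-Lipschitz. Extending these maps by Kirszbraun's theorem gives a network with $H_L=\varepsilon t^LY$ for all $L\ge1$. Thus $\liminf\Gamma_L(X)^{1/L}\ge t$. ∎

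*Proof of Proposition 5.1.* Every network gives a feasible point $G_l=H_lH_l^\top$ with objective $\Delta(H_L)^2$. Conversely, factor a feasible point as $G_l=H_lH_l^\top$, with $H_0=X$. The constraints say that $(PH_{l-1})_v\mapsto(H_l)_v$ is well defined and 1-Lipschitz. Kirszbraun's theorem extends this map to a layer $f_l$. ∎

## B EXTENDING THEOREM 4.1 TO ALL FEATURES

Non-generic features can have a smaller rate. For example, constant features have no discrepancy at any depth. The next theorem determines the rate in every case.

**Theorem B.1.** For every undirected graph and every $X$, there are $\theta_0,\theta_1\le\theta$, each zero or an eigenvalue modulus of $P$, such that

$$\Gamma_L(X)=\Theta(\theta_j^L)\qquad\text{as }L\to\infty\text{ with }L\equiv j\pmod 2.$$

They are given by Eq. (7). The lower bound is attained by ReLU networks with a bias in the first layer.

*Proof.* Append a column of ones to $X$. This leaves $\Gamma_L$ unchanged, and for ReLU networks it amounts to a bias in the first layer. Put $R_l=T^l(\operatorname{col}X)$. By induction, every network has $\operatorname{col}H_l\subseteq R_l$. By Lemma A.1, some ReLU network has equality for all $l$.

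*The spaces $R_l$ eventually have period at most two.* Put $V_l=PR_l$, so that $V_{l+1}=P\operatorname{alg}(V_l)\supseteq PV_l$. A self-adjoint map is injective on its range. Hence $\dim V_l$ is nondecreasing, and $V_{l+1}=PV_l$ for large $l$.

There are finitely many partitions, so the sequence is eventually periodic. Thus $P^{2m}V_l=V_l$ for some $m\ge1$ and all large $l$. The matrix $P^2$ is diagonalizable with nonnegative eigenvalues, so it is a polynomial in $P^{2m}$. It follows that $V_{l+2}=P^2V_l=V_l$, and hence $R_{l+3}=R_{l+1}$. Write $R^0$ and $R^1$ for the eventual even and odd spaces, with superscripts on spaces read modulo two.

*Definition of the rates.* For $0<t\le1$, put $U^j=R^j\cap E_t$. The map $P$ sends $U^j$ injectively into $U^{j+1}$ for both $j$, so $PU^j=U^{j+1}$. Consequently $U^{j+1}\subseteq T(U^j)$, and the spaces $T^{2k}(U^j)$ increase to $F_t^j:=T^{2N}(U^j)$. These satisfy

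$$U^j\subseteq F_t^j\subseteq R^j,\qquad PF_t^j\subseteq T^{2N+1}(U^j)\subseteq T^{2N+2}(U^{j+1})=F_t^{j+1}.$$

Define

$$\theta_j:=\max\big(\{0\}\cup\{t\in(0,1]:w^\top F_t^j\ne0\}\big). \tag{7}$$

The space $E_t$ is unchanged when $t$ is rounded up to the nearest eigenvalue modulus. So the maximum exists, and it is zero or such a modulus. Since $F_t^j\subseteq F_t$, Lemma A.3 gives $\theta_j\le\theta$.

*Lower bound.* If $\theta_j>0$, apply Lemma A.2 with $t=\theta_j$, $U=U^j$, $k=2N$, and a fixed large $l_0\equiv j\pmod 2$.

*Upper bound.* If $\theta_j=1$, use Theorem 4.1(a). Otherwise, let $t$ be the smallest eigenvalue modulus above $\theta_j$, so that $w^\top F_t^j=0$. For large $l$, let $K_l$ be the columnwise orthogonal projection of $H_l$ onto $F_t^l$.

The columns of $H_l-K_l$ lie in $R^l$ and are orthogonal to $U^l$. Since $R^l$ is $P^2$-invariant, it is the orthogonal sum of $U^l$ and $R^l\cap E_t^\perp$. These columns therefore lie in $E_t^\perp$, where $P$ has norm at most $\theta_j$. The columns of $f_{l+1}(PK_l)$ lie in $F_t^{l+1}$, so

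$$\|H_{l+1}-K_{l+1}\|_\pi\le\|f_{l+1}(PH_l)-f_{l+1}(PK_l)\|_\pi\le\theta_j\|H_l-K_l\|_\pi .$$

This recursion starts at a layer that does not depend on the network, and the distance at that layer is at most the diameter of the rows of $X$. For $L\equiv j\pmod2$ we have $w^\top K_L=0$. As in Eq. (6), we conclude that $\Delta(H_L)\le\chi\|H_L-K_L\|_\pi=O(\theta_j^L)$, uniformly over networks. ∎
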